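# Approximate Equivalence of Deterministic Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two oracles make public announcements to a fixed number of privately informed players. Suppose that each can approximately reproduce, in every game, the equilibrium outcomes induced by the other's binary announcements. We show that this holds if and only if every binary announcement of either oracle translates into a binary announcement of the other, through a convention that all players nearly know. The result applies to every standard probability space and every information structure, with bounds that do not depend on the number of states or on the prior. It follows that strategically close oracles must have nearly the same information exactly when every event that all players nearly know has probability near zero or one. Under a linear form of this condition, the strategic and informational distances agree up to a logarithmic factor. On finite state spaces, exact equivalence reduces to linear algebra, whereas one-sided dominance is coNP-complete.

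*Journal of Economic Literature* classification numbers: C72, D82, D83.

## 1 Introduction

Consider two rating agencies that address the same market. Suppose that any market reaction one of them can bring about can also be brought about, up to a small error, by the other. Must the agencies know nearly the same things? The answer is not obvious, because investors read each announcement together with their private information. Announcements about different facts can therefore have the same effect.

Lagziel, Lehrer and Wang (2026), henceforth LLW, study the exact version of this question on a finite state space. An information provider, or *oracle*, announces a function of what it knows. It dominates another oracle if it can reproduce the latter's equilibrium outcomes in all games. LLW prove that dominance amounts to matching all players' posterior partitions at once. They also prove that, within a model that has a single common knowledge component (CKC), two oracles that dominate each other have the same partition.

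Two questions remain. First, their rigidity theorem does not characterize equivalence when there are several components. Second, it permits no error. Its proof examines one atom and one path of states, and in a large model both may have negligible probability. The questions are linked, since an arbitrarily small change in the prior can merge several components into one.

We treat both questions together. Call an event *nearly known* if every player can tell, with high probability, whether it occurred. Such an event can serve as a convention: when it occurs, "yes" is read as "no" and vice versa. Our main result, Theorem 1, says that these conventions account for all approximate equivalence of binary announcements. If each oracle can nearly replicate the other's binary announcements, using any number of signals, then each can do so with a binary announcement and a nearly known convention. Conversely, such conventions replicate every $k$-bit announcement, with an error at most proportional to $k$ and to the number of players. Nothing is assumed about the players' information, and the state space may be a continuum.

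Theorem 2 answers the opening question. Strategic closeness forces informational closeness if and only if all nearly known events are nearly trivial. Suppose, more specifically, that private information leaves a fixed fraction of the uncertainty about every event unresolved, on average across players. Then a strategic error of $\varepsilon$ implies an informational error of order $\varepsilon\log(1/\varepsilon)$, however large the model is.

Both theorems rely on the comparison being two-sided. On finite spaces, Corollary 1 characterizes exact equivalence for any number of CKCs and gives a polynomial-time test. In contrast, Theorem 3 shows that one-sided dominance is coNP-complete, even with two players and one CKC.

### 1.1 Relation to literature

The closest work is LLW. Their companion study (Lagziel, Lehrer and Wang, 2025) uses information loops to characterize exact equivalence when oracles may randomize. We pass from exact to approximate comparison, as Le Cam (1964) did for the order of Blackwell (1953).

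Gossner (2000) and Lehrer, Rosenberg and Shmaya (2013) compare fixed information structures in games. Monderer and Samet (1996), Kajii and Morris (1998), and Gensbittel, Pęski and Renault (2022) study when two such structures are close. An oracle offers a whole menu of structures, and our task is to recover its information from an approximate description of that menu.

Mathematically, Theorem 1 is a stable form of the classical fact that the matroid of a graph determines its cut space over $\mathbb F_2$ (see Oxley, 2011). Borbényi, Terlov and Tóth (2026) extend the related theorem of Whitney (1933) to locally finite graphings. They also prove a robust version of Whitney's rigidity theorem for finite graphs of uniformly bounded degree and suitable connectivity. Our hypothesis is different, and our conclusion concerns cuts rather than graph isomorphisms. It requires no restriction on degrees, weights or connectivity.

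The proofs borrow three standard devices: correlated sampling (Kleinberg and Tardos, 2002), random binary hashing, and expander pruning (Saranurak and Wang, 2019). Testing an announcement through a separate decision problem for each player is an idea of LLW. The main new ingredient is the amplification argument in Lemma 3.

## 2 The model

Let $(\Omega,\mu)$ be a standard Borel probability space. There are $n\ge2$ players. Player $i$ observes a type $t_i(\omega)$, where $t_i$ is a Borel map into a standard Borel space. Oracle $j\in\{1,2\}$ is endowed with a sub-$\sigma$-algebra $F_j$.

A *strategy* of Oracle $j$ is an $F_j$-measurable map $\tau:\Omega\to\mathbb N$, whose level sets we call *cells*. An event $A\in F_j$ is identified with the binary strategy $\mathbf 1_A$. We write $A+B$ for the symmetric difference of two sets.

A game $G$ has countable action sets and measurable payoffs in $[0,1]$, which depend on the state and the action profile. In the guided game $G(\tau)$, the strategy $\tau$ is known to all, and player $i$ acts after observing $t_i(\omega)$ and $\tau(\omega)$. The *outcome* of a strategy profile is the joint distribution of the state and the actions. In an *$\varepsilon$-equilibrium*, no player can gain more than $\varepsilon$ ex ante by deviating.

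### 2.1 A notion of approximate equivalence

**Definition 1.** An oracle *$\varepsilon$-replicates* a strategy $\sigma$ if, for every game $G$ and every Nash equilibrium of $G(\sigma)$, it has a strategy $\tau$ such that some $\varepsilon$-equilibrium of $G(\tau)$ has an outcome within total variation distance $\varepsilon$ of the given equilibrium's outcome.

The *strategic distance* $\Delta$ is the infimum of all $\varepsilon$ such that each oracle $\varepsilon$-replicates every strategy of the other. We write $\Delta_k$ when only strategies with at most $2^k$ values have to be replicated.

Thus $\Delta_1\le\Delta_k\le\Delta\le1$. Even in the definition of $\Delta_1$, the replicating strategy may use infinitely many signals and may depend on the game. Our upper bounds on $\Delta_k$ and $\Delta$ are achieved by strategies that do not depend on the game, so the theorems hold for either order of quantifiers.

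The *informational distance*, a version of the metric of Boylan (1971), is
$$
d=\max_{j}\ \sup_{A\in F_j}\ \inf_{B\in F_{3-j}}\mu(A+B).
$$

### 2.2 Nearly known events

Let $\nu_i$ be the law of the pair $(\omega,\omega')$, where $\omega$ is drawn from $\mu$ and $\omega'$ is drawn from player $i$'s posterior given $t_i(\omega)$. Put $\nu=\frac1n\sum_i\nu_i$. Both marginals of $\nu$ equal $\mu$. For a set $Y$ of pairs, write $|Y|=\nu(Y)$. The *boundary* of a strategy is
$$
\partial\tau=\{(\omega,\omega'):\tau(\omega)\ne\tau(\omega')\}.
$$
For events, $\partial(A+B)=\partial A+\partial B$ and $\partial A^c=\partial A$. Moreover,
$$
|\partial S|=\frac2n\sum_{i}\mathbf E\big[\mu(S\mid t_i)\,(1-\mu(S\mid t_i))\big]\le\frac12 .
$$
Hence $|\partial S|$ measures the players' remaining uncertainty about $S$. If $\Omega$ is finite and $\mu$ has full support, it vanishes exactly when $S$ is a union of CKCs in the sense of Aumann (1976).

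## 3 Equivalence up to conventions

Oracles that know different things can be equivalent.

**Example 1 (A convention).** Let $(x,b)$ be uniform on $\{0,1\}^2$, and let every player observe $x$. Oracle 1 observes $b$, and Oracle 2 observes $b+x \pmod 2$. Their observations are independent. Yet the oracles are equivalent, because the players can reverse the meaning of a signal when $x=1$.

A fully informed oracle has the same information as these two within each CKC, but it is equivalent to neither. It can disclose $b$ only when $x=0$, and they cannot.

**Definition 2.** The *distance up to conventions* is
$$
\rho=\max_{j}\ \sup_{A\in F_j}\ \inf_{B\in F_{3-j}}|\partial(A+B)|.
$$

In words, $\rho$ is small when every event of either oracle has the form $B+S$, where $B$ is an event of the other oracle and $S$ is nearly known.

### 3.1 The characterization

Put $\varphi(0)=0$ and
$$
\varphi(\varepsilon)=4\exp\Big(-\tfrac13\sqrt{\ln(1/\varepsilon)}\Big),\qquad 0<\varepsilon\le1 .
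$$
This function is continuous and strictly increasing. All proofs are in the Appendix.

**Theorem 1.** *For every information structure, every pair of oracles and every $k\ge1$,*
$$
\rho\le\varphi(\Delta_1)\qquad\text{and}\qquad \Delta_k\le 2nk\,\rho .
$$
*In particular, along any sequence of models with a fixed number of players, $\Delta_1\to0$ if and only if $\rho\to0$.*

The content lies in the first inequality, which has no one-sided counterpart. In Example 3 of LLW, one oracle dominates the other exactly, but needs three signals to match a binary announcement.

The proof exploits the possibility of translating back and forth. Suppose that a strategy of Oracle 1 has the same boundary as $A\in F_2$. A random union $B$ of its cells then separates each pair in $\partial A$ with probability $1/2$. Translate $B$ back to an event $C\in F_2$ in the same way, and then translate the discrepancy $A+C$ to an event $D\in F_1$. The event $B+D$ separates each pair in $\partial A$ with probability $5/8$, and it separates no other pair. Nesting this correction drives the probability to one. The number of translations needed depends only on the desired accuracy, so the accumulated error does not depend on the model.

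### 3.2 Exact equivalence

**Corollary 1.** *Let $\Omega$ be finite and let $\mu$ have full support. The following are equivalent.*

1. *The oracles dominate each other in the sense of LLW.*
2. *$\Delta_1=0$.*
3. *Every event of either oracle is the symmetric difference of an event of the other oracle and a union of CKCs.*

*These conditions can be checked in polynomial time.*

Exact equivalence therefore depends on the players' information only through the CKCs.

The corollary also describes how all equivalent oracles arise. Form a multigraph whose vertices are an oracle's atoms, with one edge for each pair of states that some player cannot distinguish. Condition 3 says that the two multigraphs have the same cuts, or equivalently the same cycles. By Whitney (1933), and ignoring isolated vertices, this holds exactly when one is obtained from the other by gluing components at a vertex, splitting at cut vertices, and twisting around two-vertex separations.

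The finite, exact statement can also be derived from the matroid fact mentioned in Section 1.1, by examining minimal cuts. That route is unavailable in general. Indeed, on a continuum, even exact equivalence need not yield exact conventions.

**Example 2 (Approximate conventions are needed).** Let $x$ be uniform on $\mathbb R/\mathbb Z$, let $b$ be an independent fair bit, and fix an irrational $\theta$. The players observe $x$. Oracle 1 observes $z=x+b\theta$, and Oracle 2 observes $(x,b)$.

A strategy of Oracle 2 reveals $b$ when $x$ lies in some set $Y$, and reveals nothing otherwise. If $Y$ is null, silence matches it. If not, then for almost every $z$ the sequence $z,z+\theta,\dots$ has a first point $y(z)$ in $Y$. For $y\in Y$, let $c(y)$ be the first rational arc, in a fixed enumeration, that contains $y$ but not the next point of its orbit in $Y$. Consecutive visits to $Y$ receive different arcs, so the announcement $c(y(z))$ reveals $b$ exactly when $x\in Y$. Oracle 2 can copy every strategy of Oracle 1, and hence $\Delta=0$.

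However, an exact binary match for the announcement of $b$ would give a function $f$ with values $\pm1$ and $f(z+\theta)=-f(z)$ almost everywhere. This contradicts the ergodicity of rotation by $2\theta$. Thus $\rho=0$ by Theorem 1, but the infimum in Definition 2 is not attained.

## 4 When strategic closeness implies informational closeness

The scope for conventions is measured by
$$
\Phi(r)=\sup\big\{\min\{\mu(S),1-\mu(S)\}:\ |\partial S|\le r\big\}.
$$
This function depends on the players' information and not on the oracles.

**Theorem 2.** *Every pair of oracles satisfies $\Delta\le8d$. In the other direction:*

1. *For $0<\varepsilon\le1$, every pair with $\Delta_1<\varepsilon$ satisfies $d\le\Phi(\varphi(\varepsilon))$.*
2. *For $0<\varepsilon\le1$, the supremum of $d$ over pairs with $\Delta<\varepsilon$ is at least $\Phi(\varepsilon/(3n))$.*
3. *Suppose that, for some $h\in(0,1]$ and all events $S$,*
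$$
|\partial S|\ge h\min\{\mu(S),1-\mu(S)\}. \tag{1}
$$
*Then $d\le c_0\,h^{-5}\,\Delta_1\ln(2/\Delta_1)$, where $c_0$ is an absolute constant and the right side is read as zero when $\Delta_1=0$.*

Consider any class of information structures with a fixed number of players. By parts 1 and 2, a small strategic distance implies a small informational distance, uniformly over the class, if and only if $\Phi(r)\to0$ uniformly as $r\to0$. A finite model with full support and one CKC has $\Phi(r)=0$ for small $r$, which recovers the rigidity theorem of LLW.

Condition (1) is a Cheeger inequality. Under it,
$$
\Delta_1\le\Delta\le 8d\le 8c_0h^{-5}\Delta_1\ln(2/\Delta_1),
$$
so binary announcements control announcements of unlimited length.

**Example 3 (Imperfectly correlated types).** Suppose that any two square-integrable functions of different players' types have correlation at most $r<1$. Let $f=\mathbf 1_S-\mu(S)$ and $f_i=\mathbf E[f\mid t_i]$. In $L^2(\mu)$,
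$$
\Big(\sum_i\|f_i\|^2\Big)^2=\Big\langle f,\sum_if_i\Big\rangle^2\le\|f\|^2\,\big(1+(n-1)r\big)\sum_i\|f_i\|^2 .
$$
Since $|\partial S|=2\|f\|^2-\frac2n\sum_i\|f_i\|^2$, condition (1) holds with $h=(1-r)/2$.

For instance, let each player observe a standard Gaussian vector of fundamentals plus independent Gaussian noise of variance $s^2>0$ in each coordinate. The classical formula for Gaussian maximal correlation gives $r=1/(1+s^2)$. The bound in Theorem 2 is then the same for any number of fundamentals.

**Remark.** The upper bounds on $\rho$ and $d$ remain valid if the replicating oracle may randomize. Their proofs use replication only through Lemma 1, which allows randomization. They therefore apply to approximately equivalent stochastic oracles as well. We do not claim that $\varphi$ or the exponent of $h$ is optimal. We also leave open whether $\Delta$ can be bounded in terms of $\rho$ and $n$ alone by a quantity that vanishes with $\rho$.

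## 5 One-sided dominance

LLW decide dominance by checking every binary strategy of Oracle 2, which takes time exponential in its number of atoms. Corollary 1 avoids this enumeration for equivalence. For dominance, it essentially cannot be avoided.

**Theorem 3.** *On finite state spaces, deciding whether Oracle 1 dominates Oracle 2 in the sense of LLW is coNP-complete. This holds even with two players, a uniform prior and a single CKC. Under the Strong Exponential Time Hypothesis, for no $\eta\in(0,1)$ can the problem be decided in time $(2-\eta)^m$ times a polynomial in the input size, where $m$ is the number of atoms of Oracle 2.*

## Appendix A Proofs

### A.1 From games to boundaries and back

**Lemma 1.** *Let $\varepsilon>0$. Suppose that an oracle $\varepsilon$-replicates an event $A$, possibly using randomized strategies. Then it has a deterministic strategy $\tau$ with finitely many values such that $|\partial\tau+\partial A|\le15\varepsilon$.*

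*Proof.* Fix a countable algebra $\mathcal E$ that generates the Borel sets. Player $i$ chooses a guess $g\in\{0,1\}$ and an event $X\in\mathcal E$, and receives
$$
\tfrac12\big(1+\mathbf 1_X(\omega)-\mu(X\mid t_i,\mathbf 1_A)(\omega)\big).
$$
We use versions of the conditional probabilities that lie in $[0,1]$ and vanish for $X=\varnothing$. When $A$ is announced, every strategy earns $1/2$ in expectation. So it is an equilibrium for every player to choose $(\mathbf 1_A(\omega),\varnothing)$.

Take a replicating strategy and its $\varepsilon$-equilibrium. Let $\ell_s(\omega)$ be the probability of signal $s$ at $\omega$; it is measurable with respect to the replicating oracle's information. With probability at least $1-\varepsilon$, all players choose $(\mathbf 1_A(\omega),\varnothing)$. Each player therefore earns at most $(1+\varepsilon)/2$, and no deviation earns more than $(1+3\varepsilon)/2$.

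Fix $i$ and put $\bar\ell_s=\mathbf E[\ell_s\mid t_i,\mathbf 1_A]$. Choosing $X_s$ after signal $s$ earns
$$
\tfrac12+\tfrac12\sum_s\mathbf E\big[\mathbf 1_{X_s}(\ell_s-\bar\ell_s)\big].
$$
Approximating the events $\{\ell_s>\bar\ell_s\}$ by members of $\mathcal E$ gives $\mathbf E\,\mathrm{TV}(\ell,\bar\ell)\le3\varepsilon$.

Write $v(\omega,\omega')=\mathrm{TV}(\ell(\omega),\ell(\omega'))$. On $\nu_i$-almost every pair outside $\partial A$, the two values of $\bar\ell$ agree, so the triangle inequality applies. On a pair in $\partial A$ with a common type, the probabilities that player $i$ guesses wrongly at the two states sum to at least $1-v$. Integrating, and averaging over $i$, we obtain
$$
\int_{(\partial A)^c}v\,d\nu\le6\varepsilon,\qquad \int_{\partial A}(1-v)\,d\nu\le2\varepsilon .
$$

Now use correlated sampling. Draw independent standard exponential variables $E_s$, and let $\tau(\omega)$ minimize $E_s/\ell_s(\omega)$. For each $\omega$, the minimizer almost surely exists, is unique, and has law $\ell(\omega)$. Set $\tau(\omega)=0$ when there is no unique minimizer. Two states with laws $\ell,\ell'$ both select a signal $s$ in their common support with probability
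$$
\Big(\sum_{u}\max\{\ell_u/\ell_s,\ \ell'_u/\ell'_s\}\Big)^{-1}\ge\frac{\min\{\ell_s,\ell'_s\}}{1+v}.
$$
They thus agree with probability at least $(1-v)/(1+v)\ge1-2v$. As under any coupling, they disagree with probability at least $v$. Hence $\mathbf E|\partial\tau+\partial A|\le14\varepsilon$, and some realization of $\tau$ meets this bound. Merging a sufficiently unlikely tail of signals adds at most $\varepsilon$. ∎

**Lemma 2.** *Let $\sigma,\tau$ be strategies. Suppose that there are measurable maps $f_i,g_i$ such that, outside an event of probability at most $r$,*
$$
\sigma=f_i(t_i,\tau)\quad\text{and}\quad\tau=g_i(t_i,\sigma)\qquad\text{for all }i.
$$
*Then, in every game, each equilibrium outcome under $\sigma$ is within $r$ of a $2r$-equilibrium outcome under $\tau$.*

*Proof.* Under $\tau$, let each player apply his equilibrium strategy to the signal $f_i(t_i,\tau)$. Play is unchanged outside the exceptional event, so the outcome and the payoffs change by at most $r$. Through $g_i$, any deviation under $\tau$ gives a deviation under $\sigma$ with the same play outside that event. The latter is unprofitable, so the former gains at most $2r$. ∎

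### A.2 Proof of Theorem 1

An *$(\alpha,\beta)$-translator* assigns to each $j$ and each $A\in F_j$ a random event $B\in F_{3-j}$, with finitely many possible values, such that
$$
\int\Big|\Pr(e\in\partial B)-(1-\alpha)\mathbf 1_{\partial A}(e)\Big|\,d\nu(e)\le\beta .
$$
Here $\alpha\in[0,1]$. The condition implies $\mathbf E|\partial A+\partial B|\le\alpha+\beta$. Hence, whenever such a translator exists,
$$
\rho\le\alpha+\beta. \tag{2}
$$

**Lemma 3 (Amplification).** *If $T$ is an $(\alpha,\beta)$-translator and $T'$ is an $(\alpha',\beta')$-translator, then there is a translator with parameters*
$$
\big(\alpha^2+(1-\alpha)^2\alpha',\ \ 2\beta+\beta'\big).
$$

*Proof.* Given $A\in F_j$, draw successively, each time with fresh randomness,
$$
B=T(A),\qquad C=T'(B),\qquad D=T(A+C).
$$
Then $C\in F_j$ and $B,D\in F_{3-j}$. The new translator outputs $B+D$.

For a pair $e$, let $a,b,c,w$ indicate whether $e$ belongs to $\partial A,\partial B,\partial C,\partial D$, respectively. The indicator of $\partial(A+C)$ is $a+(1-2a)c$. By the definition of a translator,
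$$
\begin{aligned}
\mathbf E[b]&=(1-\alpha)a+r_1,\\
\mathbf E[c\mid B]&=(1-\alpha')b+r_2,\\
\mathbf E[w\mid B,C]&=(1-\alpha)\big(a+(1-2a)c\big)+r_3,
\end{aligned}
$$
where $\int\mathbf E|r_l|\,d\nu$ is at most $\beta,\beta',\beta$ for $l=1,2,3$, respectively.

The indicator of $\partial(B+D)$ is $b+(1-2b)w$. By the last two identities, its expectation differs from $\mathbf E\,\psi_a(b)$ by at most $\mathbf E|r_2|+\mathbf E|r_3|$, where
$$
\psi_a(b)=b+(1-\alpha)(1-2b)\big(a+(1-2a)(1-\alpha')b\big).
$$
The four values of this function are
$$
\psi_0(0)=0,\quad \psi_0(1)=1-(1-\alpha)(1-\alpha'),\quad \psi_1(0)=1-\alpha,\quad \psi_1(1)=1-(1-\alpha)\alpha'.
$$
All lie in $[0,1]$. Replacing $\mathbf E[b]$ by $(1-\alpha)a$ therefore changes $\mathbf E\,\psi_a(b)$ by at most $|r_1|$. The resulting value is $0$ when $a=0$. When $a=1$, it is
$$
\alpha(1-\alpha)+(1-\alpha)\big(1-(1-\alpha)\alpha'\big)=1-\alpha^2-(1-\alpha)^2\alpha' .
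$$
Integrating the three errors proves the lemma. ∎

*Proof of the first inequality.* We may assume $\Delta_1<1$. Fix $\varepsilon\in(\Delta_1,1)$. For each event of either oracle, take the strategy $\tau$ given by Lemma 1, and let $B$ contain each of its cells independently with probability $1/2$. Then $\Pr(e\in\partial B)=\frac12\mathbf 1_{\partial\tau}(e)$. This defines a $(1/2,8\varepsilon)$-translator.

Next, let $T$ be any $(\alpha,\beta)$-translator with $0<\alpha\le1/2$. Starting from $T'=T$, apply Lemma 3 a total of $m=\lceil1/\alpha\rceil$ times. Keep $T$ fixed, and use each result as the next $T'$. The affine map $\alpha'\mapsto\alpha^2+(1-\alpha)^2\alpha'$ has fixed point $\alpha/(2-\alpha)\le2\alpha/3$. With $q=(1-\alpha)^{2m}\le e^{-2}<1/4$, the final parameters are
$$
(1-q)\frac{\alpha}{2-\alpha}+q\alpha\ \le\ \frac34\alpha
\qquad\text{and}\qquad
(2m+1)\beta\ \le\ \frac{4\beta}{\alpha}.
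$$
Call this procedure a *round*.

Put $x=\frac13\sqrt{\ln(1/\varepsilon)}$. If $x<2$, then $\rho\le1/2<4e^{-x}$. Otherwise, start from the $(1/2,8\varepsilon)$-translator and perform rounds until $\alpha\le e^{-x}$. At most $4x$ rounds are needed, and each multiplies $\beta$ by at most $4e^x\le e^{2x}$. By (2), and since $\varepsilon=e^{-9x^2}$,
$$
\rho\le e^{-x}+8\varepsilon\,e^{8x^2}=e^{-x}+8e^{-x^2}\le4e^{-x}.
$$
In both cases $\rho\le\varphi(\varepsilon)$. Now let $\varepsilon\downarrow\Delta_1$.

*Proof of the second inequality.* Encode a strategy $\sigma$ of Oracle $j$ with at most $2^k$ values by events $A_1,\dots,A_k\in F_j$. Fix $r>\rho$. Choose $B_l\in F_{3-j}$ such that $S_l=A_l+B_l$ satisfies $|\partial S_l|\le r$, and let $\tau$ announce $(\mathbf 1_{B_1},\dots,\mathbf 1_{B_k})$.

Let player $i$ guess each $\mathbf 1_{S_l}$ by its more likely value given $t_i$. With $p=\mu(S_l\mid t_i)$, his error probability is
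$$
\mathbf E\min\{p,1-p\}\le\mathbf E[2p(1-p)]=\nu_i(\partial S_l).
$$
Thus all guesses of all players are correct outside an event of probability at most $nkr$. When they are correct, each player can recover either announcement from the other. Lemma 2 gives $\Delta_k\le2nkr$. Let $r\downarrow\rho$. ∎

### A.3 Proof of Corollary 1

Theorem 1 of LLW states that one oracle dominates another if and only if it can match every strategy of the latter by a strategy that induces the same posterior partition for every player. So condition 1 implies condition 2.

If $\Delta_1=0$, then $\rho=0$ by our Theorem 1. On a finite space the infima in Definition 2 are attained, which gives condition 3.

Under condition 3, encode any strategy by finitely many events, and translate each of them. Every player knows whether a given union of CKCs has occurred. The two announcements therefore induce the same posterior partitions, which gives condition 1.

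Finally, let $V_j\subseteq\mathbb F_2^\Omega$ be spanned by the indicators of the atoms of $F_j$ and of the CKCs. Condition 3 says that $V_1=V_2$, and Gaussian elimination decides this. ∎

### A.4 Proof of Theorem 2

*The bound $\Delta\le8d$.* Let $\sigma$ be a strategy of Oracle 2. Put $p_s=\mu(\sigma=s\mid F_1)$, and let $\tau$ be the least maximizer of $p_s$. Then
$$
\mu(\tau\ne\sigma)=\mathbf E\big[1-\max_sp_s\big]\le\mathbf E\Big[1-\sum_sp_s^2\Big].
$$
Let $A$ contain each cell of $\sigma$ independently with probability $1/2$, and put $p=\mu(A\mid F_1)$. For every realization of $A$,
$$
\mathbf E[p(1-p)]\le\mathbf E\min\{p,1-p\}=\inf_{B\in F_1}\mu(A+B)\le d .
$$
The average of $p(1-p)$ over $A$ is $\frac14(1-\sum_sp_s^2)$. Hence $\mu(\tau\ne\sigma)\le4d$. Apply Lemma 2, and then exchange the oracles.

*Part 1.* Theorem 1 gives $\rho<\varphi(\varepsilon)$. So each $A\in F_j$ admits $B\in F_{3-j}$ with $|\partial(A+B)|\le\varphi(\varepsilon)$. Either $B$ or $B^c$ then differs from $A$ on an event of probability at most $\Phi(\varphi(\varepsilon))$.

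*Part 2.* Given $S$ with $|\partial S|\le\varepsilon/(3n)$, let $F_1$ be trivial and let $F_2$ be generated by $S$. All strategies have at most two values, so $\Delta=\Delta_1\le2n|\partial S|<\varepsilon$. Also, $d=\min\{\mu(S),1-\mu(S)\}$.

*Part 3.* If $\Delta_1\ge h/1500$, the claim holds for a large enough $c_0$, since $d\le1/2$. Otherwise fix $\varepsilon\in(\Delta_1,h/1500]$, and put
$$
\delta=15\varepsilon\le h/100,\qquad \gamma=9\delta/h .
$$
All strategies below have finitely many values. We use two elementary facts about a strategy $\sigma$ and an event $K$.

**(a)** *If every union $X$ of cells satisfies $\min\{\mu(K\cap X),\mu(K\setminus X)\}\le b$, then some cell $C$ satisfies $\mu(K\setminus C)\le2b$.*

This is clear if $\mu(K)\le b$. Otherwise, add cells one at a time until their union first contains more than $b$ of the mass of $K$. Let $C$ be the last cell added. The earlier cells contain at most $b$ of that mass, and so do the later ones.

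**(b)** *Every cell $C$ satisfies $|\partial\sigma+\partial C|\le|\partial\sigma\setminus\partial K|+2\mu(K\setminus C)$.*

Indeed, $\partial C\subseteq\partial\sigma$, and a pair in $\partial\sigma\setminus\partial C$ has both states outside $C$. If the pair also lies in $\partial K$, one of its states lies in $K\setminus C$.

For $A\in F_2$, put $R(A)=\inf_{B\in F_1}|\partial(A+B)|$. Then
$$
R(A+A')\le R(A)+R(A'),\qquad R(A^c)=R(A),\qquad R(A)\le|\partial A|.
$$
Call $K\in F_2$ *cohesive* if every strategy $\sigma$ of Oracle 2 with $|\partial\sigma\setminus\partial K|\le2\delta$ has a cell $C$ with $\mu(K\setminus C)\le\gamma$. Every atom of $(\Omega,F_2,\mu)$ is cohesive. We first bound $R$ on cohesive events, and then build all other events from a small number of them.

**Step 1.** *If $K$ is cohesive, then $R(K)\le146\,\delta/h^2$.*

By Lemma 1, Oracle 1 has a strategy $\tau$ with $|\partial\tau+\partial K|\le\delta$. Let $B$ be any union of its cells. Applying Lemma 1 in the other direction gives a strategy $\sigma$ of Oracle 2 with $|\partial\sigma+\partial B|\le\delta$. Since $\partial B\subseteq\partial\tau$, we have $|\partial\sigma\setminus\partial K|\le2\delta$. So some cell $C$ of $\sigma$ satisfies $\mu(K\setminus C)\le\gamma$. By (b),
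$$
|\partial(B+C)|\le3\delta+2\gamma\le3\gamma .
$$
By (1), either $B$ or $B^c$ differs from $C$ on an event of probability at most $3\gamma/h$. Consequently,
$$
\min\{\mu(K\cap B),\mu(K\setminus B)\}\le4\gamma/h .
$$
This holds for every union $B$ of cells of $\tau$. By (a), some cell $P$ of $\tau$ satisfies $\mu(K\setminus P)\le8\gamma/h$. Applying (b) to $\tau$ gives
$$
|\partial(K+P)|\le2\delta+16\gamma/h\le146\,\delta/h^2 .
$$

**Step 2.** *Let $A\in F_2$ satisfy $\mu(A)\le1/2$ and $|\partial A|\le h/20$. Then there is $N\in F_2$ such that $A\subseteq N$, $\mu(N)\le1/2$, the event $N^c$ is cohesive, and*
$$
|\partial(A+N)|\le(1-h/4)\,|\partial A| .
$$

On the family $\{S\in F_2:A\subseteq S,\ \mu(S)\le1/2\}$, define
$$
J(S)=h\mu(S)-4\,|\partial S\setminus\partial A| .
$$
Since $J(A)\ge0$, we can choose $N$ in this family with $J(N)\ge\max\{0,\sup J-\delta\}$. Together with (1), the inequality $J(N)\ge0$ gives
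$$
|\partial N\setminus\partial A|\le\tfrac14h\mu(N),\qquad |\partial N\cap\partial A|\ge\tfrac34h\mu(N). \tag{3}
$$
Hence $|\partial(A+N)|\le|\partial A|-\frac12h\mu(N)$. The required contraction follows from $\mu(N)\ge\mu(A)\ge|\partial A|/2$. The bounds (3) also give $\mu(N)\le1/15$ and $|\partial N|\le h/15$.

To prove cohesion, let $\sigma$ be a strategy of Oracle 2 with $|\partial\sigma\setminus\partial N|\le2\delta$. Then $|\partial\sigma|\le h/10$. By (1), and by (a) with $K=\Omega$, some cell $C$ satisfies $\mu(C^c)\le1/5$. Thus $N'=N\cup C^c$ belongs to the family. A pair in $\partial N'\setminus\partial N$ has both states in $N^c$ and exactly one in $C$, so it lies in $\partial\sigma\setminus\partial N$. Therefore
$$
J(N)+\delta\ \ge\ J(N')\ \ge\ J(N)+h\mu(N^c\setminus C)-8\delta .
$$
This gives $\mu(N^c\setminus C)\le\gamma$, as required.

**Step 3.** *Conclusion.*

Suppose first that $A_0\in F_2$ has $\mu(A_0)\le h/40$, so that $|\partial A_0|\le h/20$. Apply Step 2 repeatedly, setting $A_{t+1}=A_t+N_t$. Its hypotheses persist, because $A_{t+1}\subseteq N_t$ and $|\partial A_{t+1}|\le|\partial A_t|$. After
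$$
L=\lceil(4/h)\ln(1/\varepsilon)\rceil\le(4/h)\ln(2/\varepsilon)
$$
steps, $|\partial A_L|\le\varepsilon$. Since $A_0=N_0+\dots+N_{L-1}+A_L$, Step 1 yields
$$
R(A_0)\le146\,L\delta/h^2+\varepsilon\le9000\,h^{-3}\varepsilon\ln(2/\varepsilon).
$$
By Step 1, atoms satisfy the same bound.

Any $A\in F_2$ can be partitioned into finitely many events of $F_2$, each of which is an atom or has probability at most $h/40$. Merge two pieces whenever both have probability at most $h/80$. At the end, at most $81/h$ pieces remain, and each is still of one of the two kinds. Subadditivity gives
$$
R(A)\le c_0h^{-4}\varepsilon\ln(2/\varepsilon)
$$
for an absolute constant $c_0$. By (1), after complementing $B$ if necessary, $\inf_{B\in F_1}\mu(A+B)\le R(A)/h$. Exchange the oracles and let $\varepsilon\downarrow\Delta_1$. ∎

### A.5 Proof of Theorem 3

Let $\Pi_i$ be player $i$'s partition, and view $F_1$ as a partition. Proposition 1 of LLW states that a strategy $\sigma$ of Oracle 2 can be matched if and only if it is matched by the finest common coarsening of $F_1$ and all the partitions $\Pi_i\vee\sigma$. This can be checked in polynomial time. An unmatched strategy therefore certifies the failure of dominance, and the problem is in coNP.

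For hardness, take a CNF formula with variables $x_1,\dots,x_q$ and $c\ge1$ nonempty clauses, in which every variable occurs. Each state will carry a label from $\{\mathsf T,\mathsf F,x_1,\dots,x_q\}$, and Oracle 2 observes the label. Oracle 1 has *terminal* atoms $v_0,\dots,v_c$, and all its other atoms are singletons. Create the following disjoint paths of states.

- A *test path* has two states, labelled $\mathsf T,\mathsf F$, which lie in $v_0$ and $v_c$, respectively.
- For each literal in clause $l$, a *literal path* has three states, the first in $v_{l-1}$ and the last in $v_l$. Its labels are $\mathsf T,x,\mathsf T$ for the literal $x$, and $\mathsf F,x,\mathsf F$ for the literal $\neg x$.

Join these paths into one line by inserting three new states, labelled $\mathsf T,\mathsf F,\mathsf T$, between consecutive paths. An inserted triple together with its two neighbors is a *connecting path*. Assign the edges of the line alternately to the two players. A player's information cells are his edges, and any remaining state is a singleton. There is one CKC, and we take the prior to be uniform.

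A strategy matches $\sigma$ exactly when it cuts the same edges of the line. We claim that a match exists if and only if no path with exactly one cut has its terminal atoms connected by a chain of uncut paths. The condition is necessary because a matching signal is constant along such a chain. For sufficiency, give a separate signal to each class of terminal atoms connected by uncut paths. Extend these signals inward along each path up to the first cut, and give a new signal to each remaining segment between cuts.

If $\sigma(\mathsf T)=\sigma(\mathsf F)$, no path has exactly one cut, so $\sigma$ can be matched. If $\sigma(\mathsf T)\ne\sigma(\mathsf F)$, the test path has one cut, each connecting path has at least two, and each literal path has zero or two. Matching then fails exactly when every clause has an uncut literal path.

In that case, declaring $x$ true when $\sigma(x)=\sigma(\mathsf T)$, and false otherwise, satisfies the formula. Conversely, a satisfying assignment defines a binary $\sigma$ that cannot be matched. Thus Oracle 1 dominates Oracle 2 if and only if the formula is unsatisfiable.

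The construction has polynomial size, and Oracle 2 has $q+2$ atoms. An algorithm with the running time in the statement would solve CNF satisfiability in time $(2-\eta)^q$ times a polynomial. This is excluded by the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). ∎
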